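# A VOLUME LAW AND UNBOUNDED ITERATES FOR A TWO-STEP MINI-BATCH DIAGONAL QUASI-NEWTON METHOD ON LARGE RANDOM LEAST-SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jahn's mini-batch stochastic quasi-Newton method uses decreasing step sizes to control noise. We ask whether they keep the iterates bounded on least-squares problems. The main results concern the variant that takes one gradient step and one unsafeguarded diagonal quasi-Newton step per mini-batch. Its step sizes are assumed to be nonincreasing and below $\min\{1,1/L\}$, where $L$ is the largest mini-batch curvature. For a positive definite mini-batch Hessian, the resulting nonlinear map obeys an exact law: taking preimages multiplies all volumes by one explicit constant. We apply this law to at least three variables, a mini-batch size of at least two, and i.i.d. data with a continuous positive density and finite second moments. Almost surely, every sufficiently large finite dataset has the following property. For every such step size sequence that tends to zero and is not summable, and for almost every starting point, the iterates are unbounded with probability one. If each mini-batch consists of fresh data, unboundedness holds for every quasi-Newton parameter and every fixed number of at least two inner steps.

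**Keywords.** Boole transformation; Mini-batch methods; Nonconvergence; Quasi-Newton methods.

**2020 Mathematics Subject Classification.** 90C53, 90C15, 62L20, 37A40.

## 1. Introduction

Decreasing step sizes are the standard remedy for noise in stochastic optimization. Jahn [1] applies this remedy to a method that performs several steps on each mini-batch. The first is a gradient step. The others use a matrix whose off-diagonal entries all equal a parameter $\alpha$ and whose diagonal is determined by the quasi-Newton equation. For step sizes $\rho/(\tau+i)$, he obtains a mean square error of order $1/i$ under hypotheses on the generated matrices and directions [1, Thm. 4.2, Cor. 4.2].

This paper asks what decreasing step sizes achieve without those hypotheses. Do they at least keep the iterates bounded for ordinary linear regression? A finite dataset has only finitely many mini-batches, so the search directions are smooth and bounded near almost every point. One might therefore expect convergence to a zero of the mean direction.

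We prove a negative answer for $\alpha=0$ and two steps per mini-batch. On large random datasets, with at least three variables and mini-batch size at least two, the iterates are almost surely unbounded from almost every starting point. This holds for all admissible step sizes that tend to zero and are not summable (Theorem 4.3). The proof rests on an exact volume law for the inner loop (Theorem 4.1). Other parameters are treated for fresh data (Theorem 4.4).

For $\alpha=0$, the quasi-Newton step is the componentwise secant step known from Fahlman's Quickprop [2] and from the multivariate spectral gradient method of Han, Yu, and Guan [3]. Our analysis depends on a further feature of [1], namely the restart with a gradient step on every mini-batch.

Computing a scaling from the same sample as the gradient is known to cause bias. Orvieto, Lacoste-Julien, and Loizou [4] showed that damped stochastic Polyak steps can lead to a wrong limit. Zhang, Gao, Ye, and Udell [5] gave a counterexample for preconditioners learned from in-sample feedback.

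Stronger failures with vanishing step sizes are known for specially constructed problems. Kong [6] obtained bounded nonconvergent mini-batch iterates for piecewise affine functions. Yoon and Loizou [7] obtained almost sure divergence of a same-sample extragradient method on a monotone variational inequality. In our result, the objective function is a strongly convex quadratic, the dataset is typical, and one dataset serves for all the step size rules considered.

Heavy-tailed noise alone need not prevent convergence. Wang et al. [8] and Blanchet, Mijatović, and Yang [9] proved convergence results for noise with finite mean and infinite variance. With fresh data, the quasi-Newton direction has poles that produce large jumps too often, and this gives a short proof of Theorem 4.4. That argument is unavailable for a fixed finite dataset.

The volume law is related to Boole's theorem [10] that $t\mapsto t-1/t$ preserves Lebesgue measure. Aomoto and Forrester [11] extended this theorem to gradient maps built from logarithmic potentials of hyperplane arrangements. In our map, the residues vary along the poles and may vanish. We treat it with the operator determinants and the orthogonality argument of Atkinson's multiparameter eigenvalue theory [12]. Forcing an escape by a finite sequence of mini-batches is a standard probabilistic device; see [13] for a recent use.

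Section 2 fixes the assumptions, and Section 3 describes the method. Section 4 proves the results, first for one mini-batch and then for the outer loop. Section 5 contains two examples.

## 2. Preliminaries

Products and quotients of vectors are taken componentwise. We write $e_k$ for the unit vectors, $\mathbf 1$ for the matrix with all entries 1, $\|\cdot\|$ for the Euclidean norm, $|||\cdot|||$ for the spectral norm, and $\operatorname{vol}$ for Lebesgue measure.

Given data $(a_\nu,c_\nu)\in\mathbb R^n\times\mathbb R$, we minimize
$$f(x):=\frac1p\sum_{\nu=1}^p f_\nu(x),\qquad f_\nu(x):=\tfrac12(a_\nu^{\mathsf T}x-c_\nu)^2 .$$
A mini-batch is a set $B\subseteq\{1,\dots,p\}$ of fixed size $b$, and $E_b$ denotes the average over all mini-batches. We set
$$f_B:=\frac1b\sum_{\nu\in B}f_\nu,\qquad A_B:=\nabla^2f_B,\qquad g_B:=\nabla f_B,\qquad h_B:=A_Bg_B .$$
The index $B$ is omitted when it is clear from the context.

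**Assumption 2.1.** Every matrix $A_B$ has positive diagonal entries.

Singular matrices $A_B$ are allowed. Under Assumption 2.1, the set
$$\Omega_B:=\{x\in\mathbb R^n: h_{B,k}(x)\ne0\text{ for all }k\}$$
is the complement of finitely many hyperplanes.

**Assumption 2.2.** The step sizes are deterministic and satisfy
$$\min\{1,1/L\}>\gamma_0\ge\gamma_1\ge\dots>0,\qquad L:=\max_B|||A_B||| .$$

**Assumption 2.3.** The pairs $(a_1,c_1),(a_2,c_2),\dots$ are i.i.d., they have a continuous and everywhere positive density on $\mathbb R^{n+1}$, and $\mathbb E\|a_1\|^2<\infty$.

Assumption 2.3 includes linear regression with nondegenerate Gaussian features and Gaussian noise. It implies Assumption 2.1 almost surely.

## 3. The Algorithm

For $s\in\mathbb R^n$ with nonzero components, the matrix
$$H(s):=\operatorname{diag}\Big(\frac{(A-\alpha\mathbf 1)s}{s}\Big)+\alpha\mathbf 1$$
solves the quasi-Newton equation $H(s)s=As$. It is unchanged if $s$ is multiplied by a nonzero number. As in [1, Cor. 3.1], its inverse is computed by
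$$H(s)^{-1}=W-\frac{\alpha\,W\mathbf 1W}{1+\alpha\operatorname{tr}W},\qquad W:=\operatorname{diag}\Big(\frac{s}{(A-\alpha\mathbf 1)s}\Big).\tag{3.1}$$

**Algorithm 3.1** ([1, Alg. 3.1] for least squares). Given $x^0$, repeat for $i=0,1,\dots$:

1. Choose $B=B_i$ uniformly and independently of the past.
2. Set $y^0:=x^i$, $d^0:=-g(y^0)$, and $y^1:=y^0+\gamma_id^0$.
3. For $j=1,\dots,j_i-1$, set $d^j:=-H(d^{j-1})^{-1}g(y^j)$ and $y^{j+1}:=y^j+\gamma_id^j$.
4. Set $x^{i+1}:=y^{j_i}$, the last point computed.

The method *breaks down* if a division by zero occurs. The optional sign change of [1, Snippet 3.2] is not used. The case $\alpha=0$, $j_i=2$ is called the *two-step diagonal method*.

**Proposition 3.1.** *If $g(x^i)$ and $h(x^i)$ have nonzero components, the two-step diagonal method gives $x^{i+1}=F_{B_i,\gamma_i}(x^i)$, where*
$$F_{B,\gamma}(x):=x-\gamma(1-\gamma)g(x)-\gamma\frac{g(x)^2}{h(x)}\quad\text{for }x\in\Omega_B.\tag{3.2}$$
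*With $W:=\operatorname{diag}(g/h)$, the Jacobian matrix of this map is*
$$DF_{B,\gamma}=I-\gamma(1-\gamma)A-2\gamma WA+\gamma W^2A^2 .\tag{3.3}$$

*Proof.* We have $H(d^0)=\operatorname{diag}(h/g)$, and the gradient at $y^1$ is $g-\gamma h$. Hence $d^1=-g^2/h+\gamma g$, which gives (3.2). Differentiation with $Dg=A$ and $Dh=A^2$ gives (3.3). □

We also use the form
$$F_{B,\gamma}(x)=x+\gamma\varphi_B(x)+\gamma^2g_B(x),\qquad \varphi_B:=-g_B-g_B^2/h_B .\tag{3.4}$$

## 4. Nonconvergence Results

### 4.1. The Volume Law for a Fixed Mini-Batch

Fix $B$ and $\gamma$, and write $F:=F_{B,\gamma}$. Define the symmetric matrices
$$S_{kl}:=\begin{pmatrix}\delta_{kl}-\gamma(1-\gamma)A_{kl}&-\gamma A_{kl}\\-\gamma A_{kl}&\gamma(A^2)_{kl}\end{pmatrix},\qquad \Delta:=\sum_{\pi}\operatorname{sgn}(\pi)\,S_{1\pi(1)}\otimes\dots\otimes S_{n\pi(n)},$$
where $\pi$ runs through the permutations of $\{1,\dots,n\}$.

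**Theorem 4.1.** *Let Assumption 2.1 hold, let $0<\gamma<\min\{1,1/|||A|||\}$, and let $Y\subseteq\mathbb R^n$ be a Borel set.*

*(a) If $A$ is positive definite, then so is $\Delta$, and*
$$\operatorname{vol}(F^{-1}(Y))=(\Delta^{-1})_{11}\operatorname{vol}(Y).$$

*(b) Whether or not $A$ is singular,*
$$\operatorname{vol}(F^{-1}(Y))\le C_B(\gamma)\operatorname{vol}(Y),\qquad C_B(\gamma):=\frac1{(1-\gamma)^n\det(I-\gamma A)} .$$

*Proof.* After a translation, $0$ minimizes $f_B$, so that $g=Ax$ and $h=A^2x$.

(a) The matrix $M:=A^2(I-\gamma A)$ is positive definite. For $z\in\mathbb R^n$, put $u:=x-\gamma(1-\gamma)Ax-z$ and consider the quadratic system
$$P_k(x):=u_kh_k-\gamma g_k^2=0\qquad(k=1,\dots,n).\tag{4.1}$$
Its solutions in $\Omega_B$ are exactly the preimages of $z$.

*Step 1: All complex solutions are real.* For complex numbers $w,\eta$, one has
$$(\operatorname{Im}(w\eta))^2-\operatorname{Im}\eta\,\operatorname{Im}(w^2\eta)=|\eta|^2(\operatorname{Im}w)^2\ge0 .$$
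Let $x\in\mathbb C^n$ solve (4.1). Taking $\eta=h_k$ and $w=g_k/h_k$ gives
$$\operatorname{Im}u_k\operatorname{Im}h_k\le\gamma(\operatorname{Im}g_k)^2 .$$
This inequality also holds if $h_k=0$. Summation over $k$ yields $(1-\gamma)(\operatorname{Im}x)^{\mathsf T}M\operatorname{Im}x\le0$, so $x$ is real.

For $z=0$, the system is homogeneous. Every complex multiple of a solution is then real, so the only solution is $0$. Therefore (4.1) has no solutions at infinity for any $z$. By Bézout's theorem, it has exactly $2^n$ solutions, counted with multiplicity.

*Step 2: A positive determinant.* For a solution $x$, let $\mathcal I:=\{k:h_k=0\}$. Then $g_k=0$ for $k\in\mathcal I$. Put
$$v_k:=(1,g_k/h_k)^{\mathsf T}\ \ (k\notin\mathcal I),\qquad v_k:=(0,1)^{\mathsf T}\ \ (k\in\mathcal I),\qquad T(x):=(v_k^{\mathsf T}S_{kl}v_k)_{k,l}.$$
By (3.3), row $k$ of $T(x)$ equals $\nabla F_k^{\mathsf T}$ for $k\notin\mathcal I$. For $k\in\mathcal I$, it equals $\gamma e_k^{\mathsf T}A^2$.

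Let $T_W$ be the right side of (3.3) for an arbitrary real diagonal matrix $W$. For $q\ne0$,
$$(A^2q)^{\mathsf T}T_Wq=(1-\gamma)q^{\mathsf T}Mq+\gamma\|Aq-WA^2q\|^2>0 .$$
Thus $T_WA^{-2}$ has a positive definite symmetric part, and all its principal minors are positive. The matrix $T(x)A^{-2}$ arises from such a matrix by replacing the rows $k\in\mathcal I$ by $\gamma e_k^{\mathsf T}$. Hence $\det T(x)>0$. In particular, $\det DF>0$ on $\Omega_B$.

*Step 3: For almost every $z$, all solutions are simple.* At a solution, $\nabla P_k=h_k\nabla F_k$ for $k\notin\mathcal I$, and $\nabla P_k=u_kA^2e_k$ for $k\in\mathcal I$. By Step 2, the solution is simple unless $u_l=0$ for some $l\in\mathcal I$.

In that case, $z_l=x_l-\gamma(1-\gamma)g_l$ and $z_k=F_k(x)$ for $k\notin\mathcal I$. So $n-|\mathcal I|+1$ coordinates of $z$ are smooth functions of a point $x$ in a manifold of dimension $n-|\mathcal I|$. Such points $z$ form a null set.

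*Step 4: Orthogonality.* Fix $z$ with $2^n$ distinct solutions. For each solution, $v_k$ lies in the kernel of the symmetric matrix
$$\begin{pmatrix}u_k&-\gamma g_k\\-\gamma g_k&\gamma h_k\end{pmatrix}=\sum_{l=1}^nx_lS_{kl}-\begin{pmatrix}z_k&0\\0&0\end{pmatrix}.$$
For two solutions $x\ne x'$, with vectors $v_k$ and $v_k'$, it follows that
$$\sum_l(v_k^{\mathsf T}S_{kl}v_k')(x_l-x_l')=0\quad\text{for all }k.$$
With $v(x):=v_1\otimes\dots\otimes v_n$, we obtain
$$v(x)^{\mathsf T}\Delta v(x')=\det(v_k^{\mathsf T}S_{kl}v'_k)_{k,l}=0,\qquad v(x)^{\mathsf T}\Delta v(x)=\det T(x)>0 .$$
The $2^n$ vectors $v(x)$ therefore form a $\Delta$-orthogonal basis. Consequently, $\Delta$ is positive definite and
$$\Delta^{-1}=\sum_x\frac{v(x)v(x)^{\mathsf T}}{\det T(x)} .$$
The first component of $v(x)$ is 1 if $x\in\Omega_B$, and 0 otherwise. Hence
$$\sum_{x\in F^{-1}(z)}\frac1{\det DF(x)}=(\Delta^{-1})_{11}.\tag{4.2}$$
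The right side is independent of $z$. Integration over $Y$ and a change of variables prove (a).

(b) First let $A$ be positive definite. From (3.2),
$$x^{\mathsf T}M(I-\gamma A)^{-1}F(x)=h^{\mathsf T}F(x)=(1-\gamma)x^{\mathsf T}Mx .$$
The Cauchy–Schwarz inequality for the norm $\|x\|_M:=(x^{\mathsf T}Mx)^{1/2}$ gives
$$\|(I-\gamma A)^{-1}F(x)\|_M\ge(1-\gamma)\|x\|_M .$$
If $Q$ is the unit ball of this norm, the preimage of $(1-\gamma)(I-\gamma A)Q$ is thus contained in $Q$. By (a), $(\Delta^{-1})_{11}\le C_B(\gamma)$.

If $A$ is singular, the maps belonging to $A+\varepsilon I$ converge to $F$ pointwise on $\Omega_B$ as $\varepsilon\downarrow0$. Fatou's lemma gives the bound for open sets $Y$, and outer regularity extends it to Borel sets. □

**Remark 4.1.** By part (b), preimages of null sets are null. There are only countably many finite sequences of mini-batches. Under Assumptions 2.1 and 2.2, the two-step diagonal method therefore never breaks down for almost every $x^0$.

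### 4.2. Analysis of the Outer Loop

This subsection concerns the two-step diagonal method. Theorem 4.1 bounds the total volume mapped into a set. We show that part of this volume comes from points near a pole, from which the method can leave a given ball. What remains is too little to support bounded runs.

**Definition 4.1.** For $z\in\mathbb R^n$, a mini-batch $B$, and an index $k$, put
$$t:=\frac{h_{B,k}(z)}{(A_B^2)_{kk}},\qquad z':=z-te_k ,$$
so that $h_{B,k}(z')=0$. The pair $(B,k)$ is *active* at $z$ if $t\ne0$, $g_{B,k}(z')\ne0$, and $h_{B,l}(z')\ne0$ for all $l\ne k$. Its *rate* is
$$r_{B,k}(z):=\frac{g_{B,k}(z')^2}{(A_B^2)_{kk}\,t^2}.$$
An active pair is *steerable* if there are mini-batches $B^+,B^-$ with $z'\in\Omega_{B^+}\cap\Omega_{B^-}$ such that the numbers
$$\sigma_\pm:=e_k^{\mathsf T}A_B^2\,\varphi_{B^\pm}(z')$$
satisfy $\sigma_+>0>\sigma_-$ and $\sigma_+/\sigma_-\notin\mathbb Q$.

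Fix $R>0$ and let $K:=\{x:\|x\|\le R\}$. Let $Z_i^m$ be the Borel set of points $x$ such that, from $x^i=x$, some choice of mini-batches produces a breakdown or an iterate outside $K$ within $m$ iterations. An index $i$ is called *$(m,\varepsilon)$-regular* if
$$\gamma_i<\varepsilon\quad\text{and}\quad\gamma_{i+m}\ge(1-\varepsilon)\gamma_i .$$

**Lemma 4.1.** *Let Assumptions 2.1 and 2.2 hold, let $(B,k)$ be steerable at $z_0$, let $\theta\in(0,1)$, and let $V$ be a neighborhood of $z_0'$. There are an open neighborhood $U$ of $z_0$ and numbers $m\in\mathbb N$, $\varepsilon>0$, all independent of the step sizes, with the following property. For every $(m,\varepsilon)$-regular index $i$, there is a smooth map $\xi:U\to V\cap\Omega_B\cap Z_i^m$ with*
$$F_{B,\gamma_i}\circ\xi=\mathrm{id},\qquad |\det D\xi|\ge\theta\gamma_i\,r_{B,k}(z_0).$$

*Proof.* Write $z':=z_0'$. We introduce an unknown $\eta$ and express $F_{B,\gamma}(x)=z$ by
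$$h_k(x)=\gamma\eta,\qquad x_k-\gamma(1-\gamma)g_k(x)-\frac{g_k(x)^2}{\eta}=z_k,\qquad (F_{B,\gamma})_l(x)=z_l\ \ (l\ne k).$$
For $(z,\gamma)=(z_0,0)$, this system has the solution $x=z'$, $\eta=\eta_0:=-g_k(z')^2/t\ne0$, and it is smooth nearby. Its linearization in $(x,\eta)$ is nonsingular. Indeed, the last equations force $\delta x_l=0$ for $l\ne k$, the first then forces $\delta x_k=0$, and the second forces $\delta\eta=0$.

The implicit function theorem gives a smooth solution $x=\xi(z,\gamma)$. As $z\to z_0$ and $\gamma\downarrow0$, it satisfies $\xi\to z'$ and $h_k(\xi)/\gamma\to\eta_0$. In particular, $\xi\in\Omega_B$ near this limit. By (3.3), row $l\ne k$ of $DF(\xi)$ tends to $e_l^{\mathsf T}$, while $\gamma$ times row $k$ tends to $(g_k(z')/\eta_0)^2e_k^{\mathsf T}A^2$. Hence
$$\gamma\det DF(\xi)\to1/r_{B,k}(z_0),$$
which gives the determinant bound.

It remains to show that $\xi\in Z_i^m$. By Kronecker's theorem, the combinations of $\sigma_+$ and $\sigma_-$ with nonnegative integer coefficients are dense in $\mathbb R$. Choose integers $m_\pm\ge0$ such that $\eta_1:=\eta_0+m_+\sigma_++m_-\sigma_-$ satisfies
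$$|\eta_1|<\frac{g_k(z')^2}{R+|z_k'|+1},$$
and put $m:=m_++m_-+1$. Starting at $x^i=\xi(z,\gamma_i)$, use $B^+$ for $m_+$ iterations and then $B^-$ for $m_-$ iterations. Unless a breakdown occurs, we reach a point $\tilde x$. By (3.4),
$$\tilde x\to z',\qquad h_{B,k}(\tilde x)/\gamma_{i+m-1}\to\eta_1$$
as $z\to z_0$ and $\varepsilon\to0$, uniformly over all step size sequences and regular indices.

Now use $B$. If $U$ and $\varepsilon$ are small, then either the method breaks down or, by (3.2), the $k$-th component of the next iterate has modulus greater than $R$. □

**Theorem 4.2.** *Let Assumption 2.1 hold, and suppose that*
$$E_b\Big(\sum_{k:\ (B,k)\text{ steerable at }z}r_{B,k}(z)\Big)>n+\operatorname{tr}\nabla^2f\tag{4.3}$$
*for all $z\in K$. Then there is an $\varepsilon_R>0$ with the following property. Let the step sizes satisfy Assumption 2.2, $\sum_i\gamma_i=\infty$, and $\lim_i\gamma_i<\varepsilon_R$. Then, for almost every $x^0$, the two-step diagonal method almost surely has $\|x^i\|>R$ for infinitely many $i$.*

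*Proof.* Put $c_0:=n+\operatorname{tr}\nabla^2f$. For $z_0\in K$, choose $\theta<1$ and $\kappa>0$ such that $\theta$ times the left side of (4.3) is at least $c_0+2\kappa$. Apply Lemma 4.1 to all steerable pairs at $z_0$, and intersect the neighborhoods $U$. For fixed $B$, the points $z_0'$ belonging to different $k$ are distinct, so the corresponding maps $\xi$ can be given disjoint ranges.

Finitely many of these neighborhoods cover $K$, and we may choose $m,\varepsilon,\kappa$ common to them. Since $E_b(C_B(\gamma))=1+c_0\gamma+O(\gamma^2)$, we may also assume
$$E_b(C_B(\gamma))\le1+(c_0+\kappa)\gamma\quad\text{for }0<\gamma<\varepsilon.\tag{4.4}$$
Set $\varepsilon_R:=\varepsilon$ and $Z_i:=Z_i^m$.

Let $i$ be regular, and let $Y$ be a Borel subset of one of the neighborhoods. The sets $\xi(Y)$ lie in $F_{B,\gamma_i}^{-1}(Y)\cap Z_i$. Subtracting their volumes from the bound of Theorem 4.1(b) gives
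$$E_b\big(\operatorname{vol}(F_{B,\gamma_i}^{-1}(Y)\setminus Z_i)\big)\le(1-\kappa\gamma_i)\operatorname{vol}(Y).\tag{4.5}$$
By additivity, (4.5) holds for every Borel set $Y\subseteq K$.

Take any $i_0$ with $\gamma_{i_0}<\varepsilon$. A nonregular index $i\ge i_0$ satisfies $\varepsilon\gamma_i<\gamma_i-\gamma_{i+m}$. The sum of $\gamma_i$ over these indices is therefore at most $m\gamma_0/\varepsilon$, and the sum over the regular indices diverges.

Let $x^0$ be standard normal and independent of the mini-batches. For $i\ge i_0$ and Borel sets $Y\subseteq K$, define
$$\mu_i(Y):=\mathbb P\big(x^i\in Y,\ \ x^j\in K\setminus Z_j\text{ for }i_0\le j<i\big).$$
By Theorem 4.1(b), $\mu_{i_0}$ has a bounded density. Moreover,
$$\mu_{i+1}(Y)=E_b\big(\mu_i(F_{B,\gamma_i}^{-1}(Y)\cap (K\setminus Z_i))\big).$$
By (4.5), a bound on the density is multiplied by $1-\kappa\gamma_i$ at a regular index. By (4.4), it is multiplied by at most $1+(c_0+\kappa)\gamma_i$ at any other index. Hence $\mu_i(K)\to0$. Since $i_0$ can be arbitrarily large, almost surely $x^i\notin K\setminus Z_i$ for infinitely many $i$.

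Let $G$ be the event that the method never breaks down and $x^i\in K$ for all $i\ge i_0$. Almost surely on $G$, we have $x^i\in Z_i$ infinitely often. At each such time $i\ge i_0$,
$$\mathbb P(G\mid x^0,B_0,\dots,B_{i-1})\le1-\binom pb^{-m}.$$
By Lévy's zero-one law, the left side tends to 1 almost surely on $G$. Thus $\mathbb P(G)=0$. A union over $i_0$, Remark 4.1, and Fubini's theorem complete the proof. □

We next verify (4.3) for random data on all of $\mathbb R^n$. To obtain compactness, we add points at infinity. Write the data of a mini-batch as $D=(X,c)\in\mathbb R^{b\times n}\times\mathbb R^b$. For $\zeta=(q,\omega)$ in the hemisphere
$$\Sigma:=\{(q,\omega)\in\mathbb R^n\times\mathbb R:\|q\|^2+\omega^2=1,\ \omega\ge0\},$$
put
$$A:=X^{\mathsf T}X/b,\qquad g:=X^{\mathsf T}(Xq-\omega c)/b,\qquad h:=Ag,\qquad\varphi:=-g-g^2/h .$$
For $\omega>0$, the vectors $g,h,\varphi$ are $\omega$ times their former values at $z=q/\omega$. Activity and rates depend only on $(A,g)$, because $g(z')=g-tAe_k$. They are invariant under positive scaling of $g$, so their definitions extend to all of $\Sigma$.

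**Lemma 4.2.** *Let $n\ge3$, $b\ge2$, and $\zeta=(q,\omega)\in\Sigma$. Suppose that $\omega>0$ or $q\notin\mathbb Re_k$. Then there is a smooth curve of data $D(s)$, defined near $s=0$, along which $h_k=s$, $g_k\ne0$, and $h_l\ne0$ for all $l\ne k$.*

*Proof.* If $\omega>0$, choose any $\tilde q\notin\mathbb Re_k$ and set $c:=X(q-\tilde q)/\omega$. If $\omega=0$, set $\tilde q:=q$ and $c:=0$. In both cases $g=A\tilde q$, and it remains to choose $X$.

Since $n\ge3$, there is a vector $h^*$, not parallel to $\tilde q$, with $\tilde q^{\mathsf T}h^*>0$ and with $h^*_k$ as its only zero component. Let $\beta\in(0,\pi/2)$ be the angle between $\tilde q$ and $h^*$. Choose $g^*$ on their bisector with $\|g^*\|^2=\tilde q^{\mathsf T}h^*$. The $2\times2$ matrix
$$\Gamma:=(\tilde q\ \ g^*)^{\mathsf T}(g^*\ \ h^*)$$
is symmetric and has a positive diagonal. Its determinant is
$$\|\tilde q\|\,\|h^*\|\,\|g^*\|^2\big(\cos^2(\beta/2)-\cos\beta\big)>0 .$$
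After a small rotation of $g^*$, the matrix $\Gamma$ is still symmetric positive definite, and $g_k^*\ne0$.

Let $X$ consist of the two rows of $\sqrt b\,\Gamma^{-1/2}(g^*\ \ h^*)^{\mathsf T}$ and $b-2$ zero rows. Then $A\tilde q=g^*$ and $Ag^*=h^*$. To obtain the curve, replace $h^*$ by $h^*+se_k$ and rescale $g^*$ so that $\Gamma$ remains symmetric. □

Along this curve, no row of $A$ vanishes, so $A$ has a positive diagonal.

**Theorem 4.3.** *Let $n\ge3$ and $b\ge2$ be fixed, and let Assumption 2.3 hold. For almost every data sequence, there is a $p_0$ such that (4.3) holds for all $p\ge p_0$ and all $z\in\mathbb R^n$. For each such dataset, each step size sequence satisfying Assumption 2.2, and almost every $x^0$, the two-step diagonal method has the following properties with probability one.*

*(a) If $\gamma_i\to0$ and $\sum_i\gamma_i=\infty$, then $\limsup_i\|x^i\|=\infty$ and $\limsup_if(x^i)=\infty$.*

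*(b) If $\sum_i\gamma_i<\infty$, then $(x^i)$ does not converge to the minimizer $\bar x$ of $f$.*

*Proof.* *Step 1: The rates are large.* For $N\in\mathbb N$, call an active pair $(B,k)$ *counted* if the hyperplane $\{x:h_{B,k}(x)=0\}$ has distance less than $N$ from the origin. Let $\psi_N(\zeta,D)$ be the minimum of $N$ and the sum of the counted rates of the mini-batch with data $D$. Put $\psi_N:=0$ if $A$ has a zero diagonal entry. Being counted is an open condition, so $\psi_N$ is lower semicontinuous. It is nondecreasing in $N$.

Fix $\zeta$, and choose $k$ so that Lemma 4.2 applies. As a function of $D$, the component $h_k$ vanishes at $D(0)$ and has a nonzero gradient there. For $D$ near $D(0)$ with $h_k\neq0$, the index $k$ is active and its rate is at least a positive constant times $h_k^{-2}$. This function is not locally integrable. Since the density of $D$ is locally bounded below, $\mathbb E\psi_N(\zeta,D)\to\infty$ as $N\to\infty$.

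By lower semicontinuity and monotone convergence, there are an $N$ and a compact neighborhood $U$ of $\zeta$ such that
$$\mathbb E\Big(\min_{\zeta'\in U}\psi_N(\zeta',D)\Big)>n+\mathbb E\|a_1\|^2 .$$
Finitely many such neighborhoods cover $\Sigma$, and we fix a common $N$.

We use Hoeffding's strong law for U-statistics [14, Section 5.4]. It states that the average of a bounded measurable symmetric kernel over all $b$-subsets of the first $p$ observations converges almost surely to its expectation. Also, $\operatorname{tr}\nabla^2f\to\mathbb E\|a_1\|^2$ almost surely. Thus, for all large $p$ and all $z$, inequality (4.3) holds with the sum taken over the counted pairs. We show that these pairs are steerable.

*Step 2: Both signs occur.* The set
$$\Theta:=\{(\zeta,\ell)\in\Sigma\times\mathbb R^n:\ \|\ell\|=1,\ |\ell^{\mathsf T}q|\le N\omega\}$$
is compact. Given $(\zeta,\ell)\in\Theta$, choose $k$ with $\ell_k\ne0$. If $\omega=0$, then $\ell^{\mathsf T}q=0$ and hence $q\notin\mathbb Re_k$. So Lemma 4.2 applies, and along its curve
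$$\ell^{\mathsf T}\varphi=-\ell_kg_k^2/s+O(1).\tag{4.6}$$
There are therefore a neighborhood of $(\zeta,\ell)$ and a nonempty open set of data on whose product $\ell^{\mathsf T}\varphi$ is defined and positive.

Finitely many of these neighborhoods cover $\Theta$. Almost surely, for all large $p$, each of the associated open sets contains the data of some mini-batch. For a counted pair $(B,k)$ at $z$, both unit vectors $\ell$ parallel to $A_B^2e_k$ satisfy $|\ell^{\mathsf T}z'|<N$. Hence the numbers
$$e_k^{\mathsf T}A_B^2\varphi_{B'}(z')\qquad(B'\text{ with }z'\in\Omega_{B'})\tag{4.7}$$
include a positive and a negative one.

*Step 3: An irrational ratio occurs.* Almost surely, all data entries are algebraically independent over $\mathbb Q$. Let $p\ge(n+3)b$, and suppose that a counted pair $(B,k)$ is not steerable at some $z$. Any two numbers in (4.7) with opposite signs then have a rational ratio. By Step 2, all these numbers lie in $\mathbb Q\vartheta$ for one real $\vartheta$.

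Let $\mathbb K$ be the field generated by the data of $B$. The field $\mathbb K(z',\vartheta)$ has transcendence degree at most $n+1$ over $\mathbb K$. Choose $n+2$ mini-batches that are disjoint from each other and from $B$. The data of each such $B'$ satisfy one of the equations
$$h_{B',l}(z')=0\quad\text{for some }l,\qquad\text{or}\qquad e_k^{\mathsf T}A_B^2\varphi_{B'}(z')=\lambda\vartheta\quad\text{for some }\lambda\in\mathbb Q .$$
After clearing denominators, this is a polynomial equation over $\mathbb K(z',\vartheta)$ in the $b(n+1)$ data entries of $B'$. It is nontrivial by Lemma 4.2 and (4.6).

The data of these mini-batches thus have transcendence degree at most
$$n+1+(n+2)\big(b(n+1)-1\big)<(n+2)\,b(n+1)$$
over $\mathbb K$. This contradicts their algebraic independence, and (4.3) is proved.

*Step 4: The iterates.* We may take $p_0\ge n$, so that $f$ is almost surely strongly convex. Assertion (a) follows from Theorem 4.2 with $R=1,2,\dots$.

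For (b), let $x^0$ be standard normal. The product $\prod_i\max_BC_B(\gamma_i)$ is finite, so Theorem 4.1(b) bounds the densities of all $x^i$ by one constant. For every $\delta>0$,
$$\mathbb P(x^i\to\bar x)\le\liminf_i\mathbb P(\|x^i-\bar x\|\le\delta)=O(\delta^n).$$
This probability is therefore zero, and Fubini's theorem gives (b). □

**Remark 4.2.**

(a) Theorem 4.3(a) covers the step sizes $\rho/(\tau+i)$ of [1, Cor. 4.2] whenever $\rho/\tau<\min\{1,1/L\}$. It does not contradict that corollary, which assumes the conditions [1, (4.5)–(4.7)], including a uniform bound on the inverse quasi-Newton matrices. Under those conditions, the one-step estimate in the proof of [1, Thm. 4.2] and the Robbins–Siegmund theorem [15] would make the iterates almost surely bounded. Hence the conditions cannot all hold in the setting of Theorem 4.3(a) with these step sizes.

(b) Theorem 4.2 also covers constant step sizes. On the datasets of Theorem 4.3, any prescribed ball is almost surely not a permanent home for the iterates: for a sufficiently small constant step size and almost every $x^0$, infinitely many of them lie outside it.

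### 4.3. Arbitrary Parameters with Fresh Data

We now allow every $\alpha$ and longer inner loops, but draw $b$ new observations in each outer iteration.

**Theorem 4.4.** *Let $n\ge2$, $b\ge2$, $\alpha\in\mathbb R$, and $2\le j_i\le J$ for some $J$. Let each mini-batch consist of fresh data satisfying Assumption 2.3. Let the deterministic step sizes $\gamma_i\in(0,1)$ tend to zero with $\sum_i\gamma_i=\infty$. Then, for every $x^0$, Algorithm 3.1 is almost surely well defined and its iterates are almost surely unbounded.*

*Proof.* At the current point $x$, describe the data by $X$ and the residual $\varrho:=Xx-c$, so that $g=X^{\mathsf T}\varrho/b$. The displacement in one outer iteration depends only on $(X,\varrho)$, $\gamma$, and $j_i$. On each compact set, the density of $(X,\varrho)$ has a positive lower bound that is uniform for $\|x\|\le R$.

Every divisor in the algorithm is a rational function of $(X,\varrho)$. None vanishes identically. To see this, let all entries of $X$ equal $\sigma$, where $\sigma^2\notin\{0,\alpha,1/(n\gamma)\}$, and let $g\ne0$. All directions are then nonzero multiples of $(1,\dots,1)^{\mathsf T}$, and no divisor is zero. Thus a breakdown has probability zero.

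Put $v:=\operatorname{adj}(H(g))g$, where $\operatorname{adj}$ denotes the adjugate. We claim that there are data $(X^*,\varrho^*)$ at which

1. $g$ has nonzero components,
2. $\det H(g)$ vanishes and has a nonzero gradient with respect to the data,
3. $v\ne0$, and the denominators on the right side of (3.1), including those in $W$, are nonzero at $s=v$.

For $\alpha=0$, take the rows $(n-1,-1,\dots,-1)$ and $(0,1,\dots,1)$, followed by zero rows, and $\varrho^*:=(1,n,0,\dots,0)^{\mathsf T}$. Then $g$ and $h$ are positive multiples of $(1,\dots,1)^{\mathsf T}$ and $(0,1,\dots,1)^{\mathsf T}$, respectively. The component $h_1$ is a nonzero linear function of $\varrho$, the vector $v$ is a nonzero multiple of $e_1$, and $Ae_1$ has nonzero components. This proves the claim for $\alpha=0$. The implicit function theorem extends it to small $|\alpha|$. The scaling $(X,\alpha)\mapsto(\sigma X,\sigma^2\alpha)$ then extends it to all $\alpha$.

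Put $t:=\gamma/\det H(g)$. Since $H(g)g=Ag$, we have $\gamma d^1=-tv+\gamma^2g$. Consider the limit
$$(X,\varrho)\to(X^*,\varrho^*),\qquad\gamma\to0,\qquad|t|\to\infty,$$
and denote the limits of $A$ and $v$ by $A^*$ and $v^*$. Then $\gamma d^1/t\to-v^*$ and $(y^2-x)/t\to-v^*$.

By property 3, the right side of (3.1) is continuous at $(A^*,v^*)$, and the identity $H(s)^{-1}As=s$ extends to this point. Induction on $j\ge2$ now gives
$$(y^j-x)/t\to-v^*,\qquad g(y^j)/t\to-A^*v^*,\qquad d^j/t\to v^* .$$
Hence there are a bounded neighborhood $U$ of $(X^*,\varrho^*)$ and constants $t_0,\varepsilon>0$ with the following property. The displacement has norm greater than $2R$ whenever it is defined, $(X,\varrho)\in U$, $\gamma<\varepsilon$, and $0<|\det H(g)|\le\gamma/t_0$.

By property 2, this event has probability at least $\kappa\gamma$, with $\kappa>0$ independent of $x$ for $\|x\|\le R$. For large $i_0$, it follows that
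$$\mathbb P(\|x^i\|\le R\text{ for all }i\ge i_0)\le\prod_{i\ge i_0}(1-\kappa\gamma_i)=0 .$$
Since $R$ is arbitrary, the proof is complete. □

## 5. Examples

The first example checks the volume law in exact arithmetic.

**Example 5.1.** Let $n=2$ and $\gamma=\frac12$, and let the mini-batch minimizer be $0$. For
$$A=\begin{pmatrix}1&\frac12\\ \frac12&1\end{pmatrix}\quad\text{we obtain}\quad\Delta=\frac1{64}\begin{pmatrix}35&-26&-26&12\\-26&34&12&-12\\-26&12&34&-12\\12&-12&-12&9\end{pmatrix}$$
and $(\Delta^{-1})_{11}=448/33$. The bound of Theorem 4.1(b) is $64/3$. Each point $z$ in Table 1 has three preimages. Their contributions to (4.2) differ considerably, but the sums agree.

| $z$ | directions of the preimages | values of $1/\det DF$ | sum |
|---|---|---|---|
| $(1,1)$ | $(1,1)$ and $(1\pm\sqrt{129},\,1\mp\sqrt{129})$ | $\frac{576}{43},\ \frac{128}{1419},\ \frac{128}{1419}$ | $\frac{448}{33}$ |
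| $(1,-1)$ | $(1,-1)$ and $(\sqrt{17}\pm9,\,\sqrt{17}\mp9)$ | $\frac{64}{51},\ \frac{1152}{187},\ \frac{1152}{187}$ | $\frac{448}{33}$ |

TABLE 1. The identity (4.2) at two points.

The second example shows that the condition $b\ge2$ in Theorem 4.3 is necessary.

**Example 5.2.** For $B=\{\nu\}$, we have $h=\|a_\nu\|^2g$. The poles cancel, no pair is active, and
$$F_{B,\gamma}(x)=x-\gamma\big(1+\|a_\nu\|^{-2}\big)\nabla f_\nu(x)+\gamma^2\nabla f_\nu(x).$$
Up to the last term, this is a stochastic gradient step for a weighted least-squares problem. Suppose that the $a_\nu$ span $\mathbb R^n$, $\sum_i\gamma_i=\infty$, and $\sum_i\gamma_i^2<\infty$. Then the iterates converge almost surely to the weighted minimizer by [15]. Enlarging the mini-batch from one observation to two can thus turn convergence into unboundedness.

## Conclusion

On a positive definite quadratic, a sufficiently damped gradient step followed by an equally damped diagonal quasi-Newton step preserves Lebesgue measure up to an explicit factor. This law allows the outer loop to be analyzed despite its poles. Under the assumptions of Theorem 4.3, no vanishing step size sequence yields convergence to the minimizer from a set of starting points of positive measure, and the nonsummable ones yield unbounded iterates.

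For a fixed finite dataset, the result is proved only for $\alpha=0$, two inner steps, and $n\ge3$. The other cases are settled here only for fresh data, and safeguarded variants are not covered. The proofs give no explicit value of $p_0$ and no estimate of the time until a large excursion, so they make no prediction about short runs such as those reported in [1].
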